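# Conic Separators for Contextual Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual causal bandit, a set $\mathbf W$ that d-separates the user and arm features from the reward gives regret $\tilde O(\sqrt{|\mathbf W|T})$, where $|\mathbf W|$ is its domain size. We ask whether a separating set of variables is needed for such a bound. A separator factors the known distribution of the reward's parents through a nonnegative orthant, and $|\mathbf W|$ is the barrier parameter of that orthant. We show that any convex cone can take its place. If the cone has a self-concordant barrier with parameter $\nu$, regret $\tilde O(\sqrt{\nu T})$ is achievable on every fixed sequence of users, with no dependence on the number of arms, users or parent values. If users come from a known distribution, regret $\sqrt{8\nu T}$ is achievable even with adversarial rewards. The rate is minimax optimal. One can always take $\nu$ no larger than the rank of the conditional distribution, which is at most $|\mathbf W|$. On an explicit family of models $\nu=3$, while the rank is unbounded and D-UCB has linear regret for exponentially long.

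## 1 Introduction

Causal bandit algorithms share observations between arms through the variables that lie between a recommendation and its reward. C-UCB [2] keeps one estimate for each value of the reward's parents. Huang, Zhang and Wu [1] observed that any d-separating set $\mathbf W$ can be used instead. Their D-UCB algorithm selects the set with the smallest domain and has regret $\tilde O(\sqrt{|\mathbf W|T})$, however many arms and user profiles there are.

Later bounds use finer properties of the known conditional distribution, but they pay for the number $k$ of arms. If that distribution has rank $r$, a reduction to linear bandits [5] gives $\tilde O(\sqrt{rT})$ with additional factors of $\log k$ [8, 9], or $\tilde O(r\sqrt T)$ without them [10]. Without user features, a bound of order $\sqrt{CT\log k}$ holds in terms of the $\chi^2$-capacity $C$ [6]. An arm is a configuration of features, so $\log k$ grows linearly with the number of features.

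We ask what allows a separator to avoid this cost, and whether something smaller than a set of variables can do the same. Our answer is a *conic separator*: a factorization of the conditional distribution through a convex cone. Its size is the barrier parameter $\nu$ of the cone. D-separating sets, low-rank factorizations and positive semidefinite factorizations are special cases.

Our main algorithm, barrier elimination (B-Elim), has regret $O(\sqrt{\nu T}\log(\nu T))$ on every fixed user sequence. In particular, rank $r$ gives $O(\sqrt{rT}\log(rT))$ for any number of arms. The analysis rests on a Chernoff bound for arbitrary cones, which also lets us estimate the counterfactual discrepancy of all policies at once. When the user distribution is known, a second algorithm (B-FTRL) removes the logarithms.

We compare these guarantees with earlier ones on a model with $n+1$ arm features and $\nu=3$. Our bounds are independent of $n$, each earlier bound above is $\Omega(\sqrt{nT})$, and D-UCB has regret at least $T-17$ for horizons up to $2^{n-3}$.

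## 2 Background

We use the model of [1] with rewards in $[0,1]$. In round $t$ a user $x_t$ arrives and the learner chooses an arm $a_t$. It then observes the reward $r_t$ and the value $y_t$ of $Y=Pa(R)$. The *kernel* $p(y|x,a)=P(y\mid x,do(a))$ is known, and $\theta(y)=\mathbb E[R\mid y]$ is unknown. The mean reward and the regret are

$$\mu(x,a)=\sum_y\theta(y)p(y|x,a),\qquad \mathcal R_T=\sum_{t=1}^T\Big(\max_a\mu(x_t,a)-\mu(x_t,a_t)\Big).$$

We regard the kernel as a matrix with one row for each $(x,a)$. Our algorithms apply equally when $Y$ is any other observed d-separating set.

A cone in a finite-dimensional space is *proper* if it is closed, convex and pointed and has nonempty interior.

**Definition 1 (Barrier [11]).** A *$\nu$-barrier* for a proper cone $K$ is a $C^3$ function $F$ on $\operatorname{int}K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies

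$$|D^3F[v,v,v]|\le2(D^2F[v,v])^{3/2},\qquad F(cz)=F(z)-\nu\log c\quad(c>0).$$

The orthant $\mathbb R^d_+$ has the $d$-barrier $-\sum_i\log z_i$. The $d\times d$ positive semidefinite cone has the $d$-barrier $-\log\det$. In any dimension, the Lorentz cone $\{(s,u):\|u\|_2\le s\}$ has the $2$-barrier $-\log(s^2-\|u\|_2^2)$. Parameters add over products of cones.

For $N\in\operatorname{int}K$, write

$$\|v\|_N^2=D^2F(N)[v,v],\qquad b_N(v)=-\langle\nabla F(N),v\rangle .$$

Homogeneity gives $b_N(N)=\nu$. We use three published facts.

- **(F1)** If $\|v\|_N\le1$, then $N+v\in K$ [11, Section 2.1].
- **(F2)** If $h\in K$, then $\|h\|_N\le b_N(h)$ [11, Section 2.3].
- **(F3)** Every proper cone of dimension $d$ has a $d$-barrier [12].

## 3 Conic Separation in Bandits

### 3.1 Modeling Separation via Convex Cones

A d-separating set gives $p(y|x,a)=\sum_{\mathbf w}P(\mathbf w|x,a)P(y|\mathbf w)$. Thus each user–arm pair is a point of an orthant, and each $y$ is a nonnegative linear functional on it. We keep this structure and let the cone vary, as in the cone factorizations of [13].

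**Definition 2 (Conic separator).** A *conic separator of degree $\nu$* consists of a proper cone $K$ with a $\nu$-barrier $F$, states $z_{x,a}\in K$, and linear functionals $z\mapsto z(y)$ that are nonnegative on $K$. We require

$$p(y|x,a)=z_{x,a}(y),\qquad \sum_y z(y)>0\quad\text{for all }z\in K\setminus\{0\}.$$

All states lie in the compact slice $\mathcal Z=\{z\in K:\sum_yz(y)=1\}$. We write $\mu(z)=\sum_y\theta(y)z(y)$, and we let $\bar z$ be the minimizer of $F$ on $\mathcal Z$.

**Proposition 1.** The kernel has a conic separator whose degree is at most each of the following:

1. $|\mathbf W|$, for any set $\mathbf W$, observed or not, that d-separates $R$ from $(\mathbf A\cup\mathbf X)\setminus\mathbf W$;
2. the rank of the kernel, which is itself at most $|\mathbf W|$;
3. $d$, if $p(y|x,a)=\operatorname{tr}(\rho_{x,a}E_y)$ for $d\times d$ positive semidefinite matrices;
4. $2d$, if the rows lie in the convex hull of $d$ ellipsoids, of any dimension, contained in the probability simplex.

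The proof is in Appendix B. In cases 2–4, the factorization need not correspond to any variable whose values could be counted. The estimates and bonuses of D-UCB therefore need replacements.

### 3.2 B-Elim Algorithm

Suppose states $z_1,\dots,z_n$ have produced observations $(y_i,r_i)$. We replace the table of counts by one point $N$ of the cone, and estimate rewards by multiple importance sampling [14, 15]:

$$N=\bar z+\sum_{i=1}^nz_i,\qquad \hat\mu(z)=\sum_{i=1}^nr_i\frac{z(y_i)}{N(y_i)}.\tag{1}$$

We measure the uncertainty of $z$ by $b_N(z)$. On an orthant this is $\sum_{\mathbf w}z_{\mathbf w}/N_{\mathbf w}$. The next result controls all states simultaneously, without a union bound over them.

**Proposition 2 (Chernoff bound for cones).** Let $K$ have a $\nu$-barrier and fix $N\in\operatorname{int}K$. Let $\xi_1,\dots,\xi_n$ be independent random linear functionals, nonnegative on $K$, with $\xi_i(N)\le1$. Put $\Xi=\sum_i\xi_i$ and $M=\mathbb E\,\Xi$. For $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $z\in K$ satisfies

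$$|\Xi(z)-M(z)|\le\varepsilon\big(\Xi(z)+M(z)\big)+\frac{6\,b_N(z)}{\varepsilon}\log\frac{15(1+\nu)^2}{\delta}.$$

To obtain independent samples, Algorithm 1 separates the data into levels, following Auer [8]. For $T\ge2$, set

$$L=\log\frac{15(1+\nu)^2T^2}{\delta},\qquad J=\lceil\log_2T\rceil,\qquad \varepsilon_j=2^{-j},\qquad \beta_j=\frac{\varepsilon_j^2}{6L}.$$

**Algorithm 1 (B-Elim).** Each level $j\le J$ has its own data set, initially empty, which defines $N_j$ and $\hat\mu_j$ by (1). Fix an order on the arms. In round $t$, let $A_1$ contain all arms, and do the following for $j=1,\dots,J$.

1. If some $a\in A_j$ has $b_{N_j}(z_{x_t,a})>\beta_j$, play the first such arm, store the result at level $j$, and end the round.
2. Otherwise, set $A_{j+1}=\{a\in A_j:\hat\mu_j(z_{x_t,a})\ge\max_{a'\in A_j}\hat\mu_j(z_{x_t,a'})-14\varepsilon_j\}$.

If the round passes every level, play the first arm of $A_{J+1}$ and store nothing.

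**Theorem 1 (Regret bound of B-Elim).** Given a conic separator of degree $\nu$, for every $\theta$ and every fixed user sequence, with probability at least $1-\delta$,

$$\mathcal R_T\le600\sqrt{\nu\,T\,L\log(1+T)}.$$

*Proof Sketch.* The states stored at a level do not depend on that level's outcomes, so Proposition 2 makes each elimination step accurate to $O(\varepsilon_j)$. Each stored round lowers $F(N_j)$ by at least $\beta_j/2$, while the total decrease is at most $\nu\log(1+T)$. Level $j$ therefore uses $\tilde O(\nu/\varepsilon_j^2)$ rounds, each costing $O(\varepsilon_j)$. Appendices C and D give the full proof.

**Remark.** The learner does not know the user sequence in advance. By conditioning, the theorem covers the arrival model of [1], in which users are drawn from an unknown distribution. Together with Proposition 1, it shows that observing $Pa(R)$ suffices to attain the rate of the best d-separating set, even if that set is hidden.

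### 3.3 Counterfactual Fairness

Let $x^+$ and $x^-$ be the two versions of profile $x$ obtained by setting its sensitive attribute. Suppose no other user feature descends from that attribute. The counterfactual discrepancy of [1] is then

$$\Delta_\pi(x)=\sum_a\pi(a|x)\big(\mu(x^+,a)-\mu(x^-,a)\big).$$

The degree also bounds the cost of measuring it when trial users can be selected.

**Corollary 1.** Let $\varepsilon\in(0,\frac12]$ and $L_0=\log(15(1+\nu)^2/\delta)$. There is a list of $O(\nu L_0\varepsilon^{-2}\log(\nu L_0/\varepsilon))$ user–arm pairs, independent of $\theta$, with the following property. With probability at least $1-\delta$, one trial per entry determines $\Delta_\pi(x)$ to within $14\varepsilon$ for all $x$ and all $\pi$.

The proof is in Appendix D.

### 3.4 B-FTRL Algorithm

Now let users be drawn independently from a known distribution $P$. We allow the reward mechanism $\theta_t:\mathcal Y\to[0,1]$ to depend arbitrarily on the history before round $t$, where $\mathcal Y$ is the domain of $Y$. A stochastic policy $\pi$ has state and value

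$$z_\pi=\sum_{x,a}P(x)\pi(a|x)z_{x,a},\qquad \mu_t(\pi)=\sum_y\theta_t(y)z_\pi(y).$$

Let $\Pi$ be any known nonempty compact convex set of policies. We obtain a bounded regularizer by integrating the barrier:

$$\Psi(z)=\frac2{c_0}\int_0^\infty\big[F(\bar z+z/u^2)-F(\bar z)\big]\,du,\qquad c_0=\int_0^\infty\log(1+u^{-2})\,du.\tag{2}$$

For a d-separating set, this is the Tsallis regularizer $-2\sqrt{|\mathbf W|}\sum_{\mathbf w}\sqrt{z_{\mathbf w}}$ of [18, 19].

**Algorithm 2 (B-FTRL).** Set $\eta=\sqrt{2\nu/T}$. In round $t$:

1. Choose $\pi_t\in\arg\min_{\pi\in\Pi}\{\eta\sum_{s<t}\hat\ell_s(z_\pi)+\Psi(z_\pi)\}$.
2. Play $a_t\sim\pi_t(\cdot|x_t)$ and set $\hat\ell_t(z)=(1-r_t)\,z(y_t)/z_{\pi_t}(y_t)$.

**Theorem 2 (Regret bound of B-FTRL).** Given a conic separator of degree $\nu$, every $\pi\in\Pi$ satisfies

$$\mathbb E\sum_{t=1}^T\big(\mu_t(\pi)-\mu_t(\pi_t)\big)\le\sqrt{8\nu T}.$$

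*Proof Sketch.* The range of $\Psi$ is at most $2\nu$, and $\Psi(z)+2\sqrt{z(y)/\bar z(y)}$ is convex for each $y$. A loss estimate involves only one $y$, so stability reduces to a scalar inequality. Appendix E gives the full proof.

**Remark.** For integers $2\le d\le T$, the $d\times d$ identity kernel has a conic separator of degree $d$. It is an ordinary $d$-armed bandit, with minimax regret $\Omega(\sqrt{dT})$ [16]. Hence, over kernels of degree at most $d$, Theorem 2 is optimal up to a constant and Theorem 1 up to logarithms. The same holds over kernels of rank, or positive semidefinite rank, at most $d$.

## 4 Comparison on an Explicit Model

Let a user be $x\in\{\pm1\}^n$, and let an arm consist of $a_0\in\{0,1\}$ and $a_1,\dots,a_n\in\{\pm1\}$. All these features are parents of a mediator $I$, which is the only parent of $R$.

If $a_0=0$, then $I$ takes a special value $\bot$. Otherwise $I$ is a uniform string in $\{\pm1\}^n$ in which one uniformly chosen coordinate $j$ is overwritten by $u_j=x_ja_j$. For $a_0=1$ this gives

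$$p(i|x,a)=2^{-n}\big(1+\langle u,i\rangle/n\big).$$

The d-separating set with the smallest domain is $\{I\}$, with $2^n+1$ values. The rank is $n+2$, and each user has $2^n+1$ distinct rows. The $\chi^2$-capacity is at least $1$, because two rows have disjoint supports. Each earlier bound in Section 1 is therefore $\Omega(\sqrt{nT})$.

**Theorem 3.** In this model the following hold.

1. There is a conic separator of degree $3$. For every $n$, B-Elim with $\delta=1/T$ has expected regret $O(\sqrt T\log T)$, and B-FTRL has expected regret at most $\sqrt{24T}$.
2. For $3\le T\le2^{n-3}$, there is a reward mechanism on which D-UCB, with $\mathbf W=\{I\}$ and $\delta=T^{-2}$, has regret at least $T-17$.
3. For $T\ge n^4$, every algorithm that ignores the observed value of $I$ has expected regret at least $n\sqrt T/16$ on some reward mechanism.

Part 3 shows that a reduction to ordinary linear bandits cannot give our bounds. The proof is in Appendix F.

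## 5 Related Work

**Causal Bandits.** Lattimore, Lattimore and Reid [3] introduced causal bandits with known parent distributions. Regret bounds in terms of a separator's domain size appear in [1, 2, 4]. Liu, Attias and Roy [5] introduced the rank through a reduction to linear bandits. Eldowa et al. [6] proved the capacity bound and a separation between mediator feedback and linear feedback. Their bound and ours are incomparable, since theirs can be smaller when arms are few or nearly identical. For problems without user features, Drazkowski et al. [7] obtained adversarial regret $O(\sqrt{\min\{k,|\mathcal Y|\}T})$, together with instance-dependent bounds that we do not address. Theorem 2 replaces that minimum by $\nu$. Learning under unknown counterfactual fairness constraints is studied in [1, 26, 27].

**Barriers and Concentration.** Abernethy, Hazan and Rakhlin [17] brought self-concordant barriers to linear bandits, where their regret also depends on the ambient dimension. Proposition 2 is an analogue of the matrix Chernoff bound [20]. Its proof uses the principle that regret inequalities yield tail bounds [21], and offset symmetrization [22]. Regularizers and barriers have also been used to sparsify sums of matrices [23] and sums in general cones [24].

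## 6 Conclusions

The domain size in the D-UCB bound is one instance of a barrier parameter. Any conic separator gives the corresponding rate, and its degree can stay bounded while the rank and the smallest d-separating set grow.

Our optimality claims concern classes of kernels, not each individual kernel. We take the conic separator as given and make no efficiency claim for finding it or for evaluating the barrier in (F3). We also leave open whether Theorem 1 extends to users chosen in response to past outcomes.

## Appendix A. Nomenclature and Assumptions

**Assumption 1.** The causal model is Markovian. The reward has no children and lies in $[0,1]$, and all other variables have finite domains. Arm selection depends only on the user features and the learner's state, and no user feature descends from an arm feature.

**Assumption 2.** The kernel is known, and each $y$ has positive probability for some $(x,a)$.

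**Assumption 3.** Outside Section 3.4, the user sequence is fixed in advance. The law of $(y_t,r_t)$ given the past and $(x_t,a_t)$ then depends only on $(x_t,a_t)$.

| Symbol | Meaning |
|---|---|
| $K,F,\nu$ | Cone, barrier and degree |
| $\mathcal Z,\bar z$ | Normalized slice and its center |
| $b_N(z)$ | $-\langle\nabla F(N),z\rangle$ |
| $D_\psi(s,f)$ | $\psi(s)-\psi(f)-\psi'(f)(s-f)$ |

## Appendix B. Conic Separators and Barrier Inequalities

**Proof of Proposition 1.**

*Case 1.* Give all users and arms positive probability, and put $\mathbf C=(\mathbf A\cup\mathbf X)\setminus\mathbf W$. By d-separation, no parent of $R$ lies in $\mathbf C$.

Suppose a path from $\mathbf C$ to $Pa(R)\setminus\mathbf W$ is active given $\mathbf W$. It avoids $R$, since $R$ would be a blocked collider. Appending the edge into $R$ then gives an active path from $\mathbf C$ to $R$, a contradiction.

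Hence $p(y|x,a)=\sum_{\mathbf w}P(\mathbf w|x,a)P(y|\mathbf w)$, summed over values of positive probability. This is a conic separator on an orthant. It also shows that the rank is at most $|\mathbf W|$.

*Case 2.* Let $V$ be the row span and $K=V\cap\mathbb R_+^{\mathcal Y}$. This cone contains the rows, so it is proper in $V$. Use the coordinate functionals and (F3).

*Case 3.* The range of each $E_y$ lies in the range of $\sum_yE_y$. Compressing all matrices to that range preserves the traces and makes $\sum_yE_y$ positive definite. Use the barrier $-\log\det$.

*Case 4.* For an ellipsoid $\{c+Bu:\|u\|_2\le1\}$, the functionals $(s,u)\mapsto sc(y)+(Bu)(y)$ are nonnegative on the Lorentz cone and sum to $s$. Take the product of the $d$ cones and add their functionals. ∎

**Lemma 1.** Let $N\in\operatorname{int}K$ and $h\in K$, and let $\xi\ne0$ be a linear functional that is nonnegative on $K$.

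1. $F+\log\xi$ is convex on $\operatorname{int}K$, and $\xi(h)\le\xi(N)\,b_N(h)$.
2. $\log(1+b_N(h))\le F(N)-F(N+h)\le\nu\log(1+b_N(h)/\nu)$.
3. For a conic separator, $b_{\bar z}(h)=\nu\sum_yh(y)$.

*Proof.* (1) Applying $\xi$ to $N\pm v/\|v\|_N$ and using (F1) gives $|\xi(v)|\le\xi(N)\|v\|_N$. The Hessian of $F+\log\xi$ in direction $v$ is therefore $\|v\|_N^2-\xi(v)^2/\xi(N)^2\ge0$. The second claim follows from (F2).

(2) For $h\neq0$, let $g(s)=b_{N+sh}(h)$. By (F2), $g>0$ and $g'=-\|h\|_{N+sh}^2\ge-g^2$. Hence $g(s)\ge g(0)/(1+sg(0))$, and integrating over $[0,1]$ gives the lower bound.

For the upper bound, put $c=1+b_N(h)/\nu$. Then $b_N((N+h)/c-N)=0$, so convexity gives

$$F(N)\le F((N+h)/c)=F(N+h)+\nu\log c.$$

(3) The optimality condition at $\bar z$ makes $b_{\bar z}$ a multiple of $h\mapsto\sum_yh(y)$. The multiple is $\nu$ because $b_{\bar z}(\bar z)=\nu$. ∎

**Lemma 2.** Let $q$ minimize a real function $G$ on a convex set $Q$, and let $\xi$ be linear and nonnegative on $Q$. Let $\psi$ be continuous and convex on $[0,\infty)$, differentiable on $(0,\infty)$, and have right derivative $-\infty$ at $0$. Suppose $G-\psi\circ\xi$ is convex on $Q$. Then either $\xi$ vanishes on $Q$, or $\xi(q)>0$ and

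$$G(z)\ge G(q)+D_\psi(\xi(z),\xi(q))\qquad\text{for all }z\in Q.$$

*Proof.* Put $G_0=G-\psi\circ\xi$. For $s\in(0,1]$, minimality of $q$ and convexity of $G_0$ give

$$0\le G_0(z)-G_0(q)+\frac{\psi\big(\xi(q)+s\,\xi(z-q)\big)-\psi(\xi(q))}{s}.$$

If $\xi(q)=0<\xi(z)$, the last term tends to $-\infty$ as $s\downarrow0$, which is impossible. If $\xi(q)>0$, the limit is the stated inequality. ∎

## Appendix C. Chernoff Bound for Cones

**Proof of Proposition 2.** The set $Q=\{z\in K:b_N(z)\le1\}$ is compact by (F2). By homogeneity, it suffices to prove the inequality on $Q$ with $b_N(z)$ replaced by $1$.

*Step 1: an entropy on the cone.* Define

$$H(z)=2\int_0^1\big[F(N+z/s)-F(N)\big]\,ds,\qquad z\in Q.$$

By Lemma 1(2), the bracket lies between $-\nu\log(1+1/(\nu s))$ and $0$. Also,

$$\int_0^1\nu\log\Big(1+\frac1{\nu s}\Big)ds=\log(1+\nu)+\nu\log(1+1/\nu).$$

So $H$ is continuous by dominated convergence, and $-\Gamma\le H\le0$ with $\Gamma=2+2\log(1+\nu)$.

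Let $\xi$ be nonnegative on $K$ with $c=\xi(N)\in(0,1]$. Lemma 1(1) gives $0\le\xi\le1$ on $Q$. It also shows that $H-\varphi\circ\xi$ is convex, where

$$\varphi(f)=-2\int_0^1\log\Big(1+\frac f{cs}\Big)ds.$$

For $0<f\le1$ we have $\varphi''(f)=2/(f(f+c))\ge1/f$. Hence $H-\psi\circ\xi$ is convex on $Q$ for $\psi(f)=f\log f$.

*Step 2: a one-step inequality.* For a linear functional $g$, put $\Phi(g)=\max_Q(g-H)$. Let $q$ be a maximizer and set $f=\xi(q)\in[0,1]$. Lemma 2, applied to $H-g$, gives for every real $\tau$

$$\Phi(g+\tau\xi)\le\Phi(g)+\sup_{s\ge0}\{\tau s-D_\psi(s,f)\}=\Phi(g)+f(e^\tau-1).$$

If $\xi=0$, the resulting inequality holds with $f=0$.

Let $\lambda=\varepsilon/3$, let $\sigma$ be a uniform sign, and take $\tau=\lambda(\sigma-\varepsilon)$. Then $|\tau|\le3\lambda/2\le1/4$, so

$$e^\tau-1\le\tau+\tau^2\le\lambda\sigma-\tfrac34\lambda^2.$$

Since $f$ does not depend on $\sigma$,

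$$\mathbb E\,e^{\Phi(g+\tau\xi)-\Phi(g)}\le\exp\big(\tfrac12f^2\lambda^2-\tfrac34f\lambda^2\big)\le1.$$

Now condition on $\xi_1,\dots,\xi_n$ and iterate with independent signs $\sigma_i$. Using $H\le0$ and $\Phi(0)\le\Gamma$, we obtain

$$\mathbb E\,e^{V}\le e^\Gamma,\qquad V=\max_{z\in Q}\sum_i\lambda(\sigma_i-\varepsilon)\xi_i(z).\tag{3}$$

*Step 3: symmetrization.* For either choice of sign, let $U=\max_Q\{\pm(\Xi-M)-\varepsilon(\Xi+M)\}$. Let $\xi_i'$ be independent copies of $\xi_i$. Apply Jensen's inequality, and then swap $\xi_i$ and $\xi_i'$ at random. This gives

$$\mathbb E\,e^{\lambda U/2}\le\mathbb E\exp\Big(\frac\lambda2\max_Q\sum_i\big[(\sigma_i-\varepsilon)\xi_i+(-\sigma_i-\varepsilon)\xi_i'\big]\Big)\le\mathbb E\,e^{(V+V')/2},$$

where $V'$ has the same law as $V$. By Cauchy–Schwarz and (3), the right side is at most $e^\Gamma=e^2(1+\nu)^2$.

Since $2e^2<15$, Markov's inequality shows that $U$ exceeds $(6/\varepsilon)\log(15(1+\nu)^2/\delta)$ with probability at most $\delta/2$. A union bound over the two signs completes the proof. ∎

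## Appendix D. Regret Bound of B-Elim

**Lemma 3.** Fix a list of user–arm pairs with independent outcomes, and define $N$ and $\hat\mu$ by (1). Let $\varepsilon\in(0,\frac12]$ and $L_0=\log(15(1+\nu)^2/\delta)$. With probability at least $1-\delta$, every $z\in\mathcal Z$ with $b_N(z)\le\varepsilon^2/(6L_0)$ satisfies $|\hat\mu(z)-\mu(z)|\le7\varepsilon$.

*Proof.* The functionals $\xi_i(z)=r_iz(y_i)/N(y_i)$ are independent and nonnegative on $K$, and $\xi_i(N)=r_i\le1$. Their sum $\hat\mu$ has mean

$$M(z)=\sum_y\theta(y)z(y)\Big(1-\frac{\bar z(y)}{N(y)}\Big).$$

By Lemma 1(1), $z(y)/N(y)\le b_N(z)$ for every $y$. For the states in question it follows that $0\le\mu(z)-M(z)\le b_N(z)\le\varepsilon$, and that $M(z)\le1$.

On the event of Proposition 2, the deviation $d=|\hat\mu(z)-M(z)|$ satisfies $d\le\varepsilon(d+2)+\varepsilon$. Thus $d\le6\varepsilon$. ∎

**Lemma 4.** Let $z_1,\dots,z_n\in\mathcal Z$ and $N^{(i)}=\bar z+z_1+\dots+z_i$. If $b_{N^{(i-1)}}(z_i)>\beta$ for all $i$, where $0<\beta\le1$, then $n\le(2\nu/\beta)\log(1+n)$.

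*Proof.* By parts 2 and 3 of Lemma 1,

$$n\beta/2\le n\log(1+\beta)\le F(\bar z)-F(N^{(n)})\le\nu\log(1+n).\qquad∎$$

**Proof of Theorem 1.**

*Independence.* Take independent uniform seeds $\omega_{j,i}$. Generate the outcome of the $i$th round stored at level $j$ from its user–arm pair and $\omega_{j,i}$. Unstored rounds use separate seeds. Each seed is used at most once, so the process has the correct law.

Fix $j$ and condition on all seeds of levels below $j$. We claim that after every round, the data at those levels and the list of pairs stored at level $j$ are determined. This follows by induction on the round. The steps at lower levels use only their own data. Step 1 at level $j$ uses only $A_j$ and $N_j$, and $N_j$ depends on the stored pairs but not on their outcomes. A round that passes this step changes none of these objects.

Conditionally, the list at level $j$ is therefore fixed and its outcomes are independent. Apply Lemma 3, with $\varepsilon_j$ and failure probability $\delta/T^2$, to each prefix of length less than $T$. There are at most $JT\le T^2$ such events in total. With probability at least $1-\delta$, whenever step 2 is executed at any level $j$,

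$$|\hat\mu_j(z_{x_t,a})-\mu(x_t,a)|\le7\varepsilon_j\qquad\text{for all }a\in A_j.$$

*Regret per round.* On this event an optimal arm is never eliminated, and each arm in $A_{j+1}$ is within $28\varepsilon_j$ of optimal. A round stored at level $j$ thus costs at most $56\varepsilon_j$, which holds trivially for $j=1$ as well. Unstored rounds cost at most $28\varepsilon_JT\le28$ in total.

*Summation.* Let $n_j$ be the number of rounds stored at level $j$. Lemma 4 gives $n_j\le B/\varepsilon_j^2$, where $B=12\nu L\log(1+T)$.

In $\sum_j\varepsilon_jn_j$, the levels with $\varepsilon_j>\sqrt{B/T}$ contribute at most $2\sqrt{BT}$, by a geometric sum. The others contribute at most $\sqrt{BT}$, since $\sum_jn_j\le T$. Therefore

$$\mathcal R_T\le168\sqrt{BT}+28\le600\sqrt{\nu TL\log(1+T)}.\qquad∎$$

**Proof of Corollary 1.** Put $\beta=\varepsilon^2/(6L_0)$ and start from $N=\bar z$. While some pair has $b_N(z_{x,a})>\beta$, append it to the list and add its state to $N$. By Lemma 4, this stops after $O((\nu/\beta)\log(\nu/\beta))$ steps. The list is deterministic, so Lemma 3 estimates every $\mu(x,a)$ to within $7\varepsilon$. Each $\Delta_\pi(x)$ is an average of differences of two such means. ∎

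## Appendix E. Regret Bound of B-FTRL

**Proof of Theorem 2.** For $z\in\mathcal Z$, Lemma 1 places the bracket in (2) between $-\nu\log(1+u^{-2})$ and $0$. So $\Psi$ is continuous and $-2\nu\le\Psi\le0$.

A change of variable gives $\int_0^\infty\log(1+f/u^2)\,du=c_0\sqrt f$. Write $F_y(z)=F(z)+\log z(y)$, which is convex by Lemma 1(1). Then

$$\Psi(z)+2\sqrt{z(y)/\bar z(y)}=\frac2{c_0}\int_0^\infty\big[F_y(\bar z+z/u^2)-F_y(\bar z)\big]\,du,$$

so the left side is convex in $z$.

Let $Q=\{z_\pi:\pi\in\Pi\}$, $q_t=z_{\pi_t}$, and $G_t=\Psi+\eta\sum_{s\le t}\hat\ell_s$. For each $y$, apply Lemma 2 to $G_{t-1}$ with $\xi(z)=z(y)$ and $\psi(f)=-2\sqrt{f/\bar z(y)}$. This has two consequences.

First, $q_t(y)>0$ whenever some $z\in Q$ has $z(y)>0$. Given the past, $y_t$ has law $q_t(\cdot)$. Hence $\hat\ell_t(z_\pi)$ has conditional mean $1-\mu_t(\pi)$.

Second, put $\ell_t=1-r_t$ and $\kappa_t=\sqrt{q_t(y_t)/\bar z(y_t)}$. For $z\in Q$, let $\rho=\sqrt{z(y_t)/q_t(y_t)}$. The Bregman term in Lemma 2 equals $\kappa_t(1-\rho)^2$. Using $\rho^2\ge1-2(1-\rho)$ and $0\le\ell_t\le1$, we get

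$$G_t(z)-\min_QG_{t-1}\ge\eta\ell_t\rho^2+\kappa_t(1-\rho)^2\ge\eta\ell_t-\frac{\eta^2}{\kappa_t}.$$

Minimize over $z$, sum over $t$, and use $-2\nu\le\Psi\le0$. For every $\pi\in\Pi$,

$$\sum_t\big(\ell_t-\hat\ell_t(z_\pi)\big)\le\frac{2\nu}\eta+\eta\sum_t\frac1{\kappa_t}.$$

The conditional mean of $\ell_t$ is $1-\mu_t(\pi_t)$. That of $1/\kappa_t$ is $\sum_y\sqrt{q_t(y)\bar z(y)}\le1$. The expected regret is therefore at most $2\nu/\eta+\eta T=\sqrt{8\nu T}$. ∎

## Appendix F. Analysis of the Explicit Model

**Proof of Theorem 3.**

*Part 1.* Take $K=\{(s_0,s,v):s_0\ge0,\ \|v\|_2\le s\}$, which has a $3$-barrier. Put $z(\bot)=s_0$ and $z(i)=2^{-n}(s+\langle v,i\rangle/\sqrt n)$. These functionals are nonnegative on $K$ and sum to $s_0+s$. The states $(1,0,0)$ and $(0,1,u/\sqrt n)$ reproduce the kernel. Apply Theorems 1 and 2.

*Part 2.* Let the reward be $1$ at $\bot$ and $0$ elsewhere. D-UCB maximizes

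$$\sum_ip(i|x,a)\Big(\hat\theta_i+\frac{c}{\sqrt{1\vee T_i}}\Big),\qquad c=2\sqrt{\log T}\ge2,$$

where $T_i$ counts visits to $i$ and $\hat\theta_i$ is the sample mean, initialized anywhere in $[0,1]$.

Under an arm with $a_0=1$, the visited values have total probability at most $T2^{1-n}\le1/4$. Its index is thus at least $3c/4$. Once $\bot$ has been seen $17$ times, an arm with $a_0=0$ has index at most $1+c/\sqrt{17}<3c/4$. Optimal arms are therefore played at most $17$ times, and every other round costs $1$.

*Part 3.* We use the standard hypercube argument [25, Chapter 24]. Fix any user sequence and put $\gamma=1/(8\sqrt T)$. For $v\in\{\pm1\}^n$, take Bernoulli rewards with

$$\theta_v(\bot)=\tfrac12,\qquad\theta_v(i)=\tfrac12+n\gamma\langle v,i\rangle.$$

These means lie in $[3/8,5/8]$ because $T\ge n^4$. Since $\mathbb E[I_j]=u_j/n$ when $a_0=1$, we have $\mu(x,a)=\frac12+\gamma a_0\langle v,u\rangle$.

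Flipping $v_j$ changes each $\mu(x,a)$ by at most $2\gamma$. For a learner that ignores $I$, the two histories therefore have KL divergence at most $T(2\gamma)^2/(15/64)<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $v$, it follows that $\mathbb E[a_0u_jv_j]\le1/2$ in every round. The regret of a round is $\gamma\sum_j(1-a_0u_jv_j)$. Averaged over $v$, the expected total regret is at least $n\gamma T/2=n\sqrt T/16$. ∎
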